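# Over-the-Air Formation Control under Unknown I.I.D. Fading: The Worst-Case Update Interval Grows by One Tracking Half-Life per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a team must wait between over-the-air consensus updates when the fading law of the channel is unknown. The $n$ agents are heterogeneous and track constant references with error bound $Ce^{-\lambda t}$. The channel is independent and identically distributed (i.i.d.) over time, its law does not depend on the positions, its mean graph is rooted, and all self-weights are at least $\gamma\le 1/2$. We prove that an interval of $n+\log_2\big(C(1-\gamma)/\gamma\big)$ tracking half-lives guarantees almost sure exponential convergence to the formation for every such law. No mixing constant enters this condition. For $n\ge4$, an interval that is eight half-lives shorter permits almost sure divergence for some law and some team. For independent Rayleigh fading with worst-case path gains and $\gamma=1/2$, the required interval is still linear in $n$. The sufficient condition extends to finite-state Markov fading and has a geometry-aware version for fast communication.

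## I. Introduction

In consensus-based formation control, agents agree on a common point and take up prescribed displacements from it. Over-the-air (OTA) computation makes the agreement step cheap. All agents transmit at once, and each receiver obtains a convex combination of its neighbors' values with weights set by the channel [2]. These weights are unknown to the agents.

A vehicle does not reach its new reference before the next update, and the residual errors can destabilize the team. Minimum waiting times for nonholonomic robots were derived in [3]. Epp, Molinari and Raisch [1] treated arbitrary agents that track exponentially. They proved convergence when the relative tracking error $\beta$ at the end of an interval satisfies

$$\beta<\tfrac12\big((1+\mu)^{1/L}-1\big),\tag{1}$$

provided that every product of $L$ consecutive channel matrices contracts disagreement by the factor $1-\mu$. The constants $L$ and $\mu$ depend on the unknown channel. They do not exist if fades can be arbitrarily deep and long. We ask whether an update interval can be chosen without this information, and how long it must be.

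For perfect tracking, i.i.d. matrices with positive diagonals produce consensus exactly when the mean graph is rooted [4]. See [5], [6] for dependent matrices. Errors proportional to relative states have been studied when they are zero-mean noise [7], or constant rotations on a fixed graph [8], [9]. Recent work on OTA consensus handles fading and receiver noise in iterations on stored values [10], [11]. The tracking errors of [1], in contrast, may be biased, nonlinear and correlated with the current channel. We know of no earlier tolerance for such errors that is uniform over fading laws.

Theorem 1 gives such a tolerance, of order $\gamma2^{-n}$. Theorem 2 shows that it is optimal up to an absolute factor, and Theorem 3 shows that the exponential dependence on $n$ persists for Rayleigh fading. Both lower bounds are worst-case statements. They use very unequal link strengths and time-periodic controllers with a sideways bias. Proposition 1 shows that a strongly connected i.i.d. network needs less time if no agent has very small influence.

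The sufficiency proof uses three known ideas: convex comparison functions weighted by an absolute probability process [6], the quantile loss [12], and the monotonicity of sorted partial sums [13], [14]. The new step is to sum the quantile loss over all subset sums of the weights. There are at most $2^n-2$ of these for an i.i.d. channel, however slowly it mixes.

Sections II–IV describe the agents, the channel and the control law. Section V contains the results and proofs. Section VI evaluates the bounds on an example, and Section VII concludes.

### Notation

The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$-th unit vector. Inequalities and absolute values of vectors are entrywise. For scalars or planar points $z_1,\dots,z_n$, let $\Delta(z)=\max_{i,j}\|z_i-z_j\|$. Planar points are stacked as the rows of $z$. A row-stochastic matrix $P$ satisfies $\Delta(Pz)\le\tau_1(P)\Delta(z)$, where $\tau_1(P)=\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|$ [16]. A directed graph is *rooted* if some node has a path to every other node.

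We use the Krylov–Bogolyubov theorem in the following form: i.i.d. iteration of continuous self-maps of a compact set has an invariant probability law.

## II. Preliminaries

There are $n\ge2$ agents with positions $p_i(t)\in\mathbb R^2$ and deterministic initial positions. They communicate at times $t_k$ with $t_{k+1}-t_k\ge\check T>0$. The only requirement on their dynamics is the tracking property of [1].

**Assumption 1.** There are $C\ge1$ and $\lambda>0$ such that, while the reference $r_i$ of agent $i$ is constant,

$$\|p_i(t)-r_i\|\le Ce^{-\lambda(t-\tau)}\|p_i(\tau)-r_i\|,\qquad t\ge\tau .$$

The *tracking half-life* is $T_{1/2}=\ln2/\lambda$. Given displacements $d_i$, the formation is *achieved* if all $p_i(t)-d_i$ converge to a common point. We write $z_{i,k}=p_i(t_k)-d_i$.

## III. Communication Model

At time $t_k$, agent $i$ receives agent $j$ with unknown gain $\xi_{ij,k}\ge0$, where $\xi_{ii,k}>0$. It divides the superposed data by a superposed pilot, as in [1], [2]. It may then mix in a fixed fraction $\gamma_0\in[0,1/2]$ of its own value. The resulting weights

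$$h_{ij,k}=\gamma_0\delta_{ij}+(1-\gamma_0)\frac{\xi_{ij,k}}{\sum_l\xi_{il,k}}$$

form a row-stochastic matrix $H_k$. The protocol of [1] has $\gamma_0=0$. In that case every row-stochastic matrix with positive diagonal can occur.

**Assumption 2.** The channel has a state $s_k\in\{1,\dots,Q\}$. Let $\mathcal F_k$ be the history, containing $s_0,\dots,s_k$, $z_0,\dots,z_k$ and $H_0,\dots,H_{k-1}$. The conditional law of $(H_k,s_{k+1})$ given $\mathcal F_k$ depends only on the value of $s_k$, and the chain $(s_k)$ is irreducible.

The case $Q=1$ is i.i.d. fading. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The *mean graph* has an arc from $j$ to $i$ if $h_{ij,k}>0$ with positive probability in some channel state.

**Assumption 3.** The mean graph is rooted, and $h_{ii,k}\ge\gamma$ almost surely for some $\gamma\in(0,1/2]$. We set $\Gamma=\gamma/(1-\gamma)$.

*Remark.* The entries of one matrix $H_k$ may be arbitrarily correlated. Outages and random half-duplex operation are included, since an agent that receives nothing has an identity row. Rootedness is necessary even for perfect tracking. Choosing $\gamma_0=1/2$ enforces $\Gamma=1$ without channel knowledge. Assumption 2 excludes position-dependent fading laws and agents that foresee the channel.

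## IV. Control Strategy

### Jump Dynamics

At $t_k$, each agent broadcasts $z_{i,k}$ and sets its reference to $r_{i,k^+}=d_i+(H_kz_k)_i$.

### Flow Dynamics

The reference is held until $t_{k+1}$. With $\beta=Ce^{-\lambda\check T}$, Assumption 1 gives

$$z_{k+1}=H_kz_k+w_k,\qquad \|w_{i,k}\|\le\beta\,\|(H_kz_k)_i-z_{i,k}\|.\tag{2}$$

In particular, $\|w_{i,k}\|\le\beta a_{i,k}$ and $\|z_{i,k+1}-z_{i,k}\|\le(1+\beta)a_{i,k}$, where

$$a_{i,k}=\sum_jh_{ij,k}\|z_{j,k}-z_{i,k}\|.$$

## V. Convergence Analysis

We first prove the sufficient condition and its geometric version. We then show that the condition cannot be substantially improved.

### General Convergence Condition

Fix $\theta\in[1/2,1)$. For each channel state $s$, define the positive probability vector

$$(\pi^s)^\top=\frac{1-\theta}{n}\sum_{l\ge0}\theta^l\,\mathbb E\big[1_n^\top H_{l-1}\cdots H_0\mid s_0=s\big].$$

The Markov property gives

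$$\mathbb E_k\big[(\pi^{s_{k+1}})^\top H_k\big]\le\theta^{-1}(\pi^{s_k})^\top.\tag{3}$$

Let $\mathcal L\subset(0,1)$ be the set of all numbers $\pi^s(S)=\sum_{i\in S}\pi^s_i$, where $s$ is a state and $S$ is a nonempty proper set of agents. Then $|\mathcal L|\le Q(2^n-2)$.

For $\alpha\in\mathcal L$, let $\ell_\alpha(y)=\max(y,0)-\alpha y$. This function is nonnegative, convex and subadditive. Since $\mathcal L$ is invariant under $\alpha\mapsto1-\alpha$, we have $\sum_\alpha\ell_\alpha(y)=\frac12|\mathcal L|\,|y|$. For $u\in\mathbb R^n$ and $z\in\mathbb R^{n\times2}$, define

$$V^s(u)=\sum_{\alpha\in\mathcal L}\min_{x\in\mathbb R}\sum_i\pi_i^s\,\ell_\alpha(u_i-x),\qquad W^s(z)=\frac14\int_0^{2\pi}V^s\big(z\,[\cos\varphi,\sin\varphi]^\top\big)\,d\varphi .$$

The same integral turns the absolute value of a projection into the Euclidean norm. Subadditivity therefore yields

$$W^s(z+w)\le W^s(z)+\tfrac12|\mathcal L|\sum_i\pi_i^s\|w_i\|.\tag{4}$$

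The function $W^s$ vanishes at consensus, and $\ell_\alpha(y)\ge\min(\alpha,1-\alpha)|y|$. Hence $W^s$ is bounded above and below by positive multiples of $\Delta$. Put

$$W_k=W^{s_k}(z_k),\qquad D_k=\sum_i\pi_i^{s_{k+1}}a_{i,k}.$$

**Lemma 1.** *Under Assumptions 2 and 3, every solution of (2) satisfies*

$$\mathbb E_kW_{k+1}\le\theta^{-1}W_k-\tfrac12\big(\Gamma-|\mathcal L|\beta\big)\,\mathbb E_kD_k .$$

*Proof.* Condition on $\mathcal F_k$. Write $s=s_k$, $s'=s_{k+1}$, $H=H_k$, and let $u$ be a projection of $z_k$. For each $\alpha$, choose a minimizer $x_\alpha$ in the definition of $V^s(u)$ as follows.

Consider a gap between consecutive distinct entries of $u$, and let $S$ be the set of agents above it. For $\alpha=\pi^s(S)$, the convex function being minimized has derivative $\alpha-\pi^s(S)=0$ in the gap. We take $x_\alpha$ to be the midpoint of the gap. Different gaps give different $\alpha$, because $\pi^s$ is positive. The remaining minimizers are arbitrary.

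For each row $i$, direct calculation gives

$$\sum_jh_{ij}\ell_\alpha(u_j-x)-\ell_\alpha\big((Hu)_i-x\big)=\min\Big\{\sum_jh_{ij}(u_j-x)_+,\ \sum_jh_{ij}(x-u_j)_+\Big\}\ge0 .$$

Let $x$ be the midpoint of a gap of length $g$. Let $b$ be the weight that row $i$ gives to the side of the gap not containing $i$. Since $b\le1-\gamma$, the minimum is at least $\frac g2\min(b,1-b)\ge\frac g2\Gamma b$. The sum of $gb$ over all gaps equals $\sum_jh_{ij}|u_j-u_i|$.

Using the $x_\alpha$ as trial points in $V^{s'}(Hu)$, we obtain

$$V^{s'}(Hu)\le\sum_\alpha\sum_j\big((\pi^{s'})^\top H\big)_j\,\ell_\alpha(u_j-x_\alpha)-\frac\Gamma2\sum_{i,j}\pi_i^{s'}h_{ij}|u_j-u_i| .$$

By (3), the first term has conditional expectation at most $\theta^{-1}V^s(u)$. Integrate over directions, and apply (4) with $\|w_{i,k}\|\le\beta a_{i,k}$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*

$$\beta<\frac{\Gamma}{Q(2^n-2)} .\tag{5}$$

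*This is the case if $\check T\ge T_{1/2}\big(n+\log_2(CQ/\Gamma)\big)$. Then $\mathbb E\Delta(z_k)\le K\rho^k\Delta(z_0)$, where $K<\infty$ and $\rho<1$ depend only on $\beta$ and the channel law. Almost surely, the formation is achieved, exponentially fast in the number of updates.*

*Proof.* We first show that

$$W_k\le K_1\,\mathbb E_k\sum_{l=k}^{k+Q-1}D_l\tag{6}$$

with $K_1$ independent of $\theta$.

By (3), $\pi_j^{s_k}\ge\frac12\mathbb E_k[\pi_i^{s_{k+1}}h_{ij,k}]$ for all $i,j$. Apply this with $j=i$ and use irreducibility, and then apply it to the arcs of the mean graph. We obtain $c\in(0,1]$, independent of $\theta$, such that

$$\pi_j^s\ge c\,\pi_i^{s'}\quad\text{for all }s,s',\text{ if }j=i\text{ or there is an arc from }j\text{ to }i.\tag{7}$$

Fix an arc from $j$ to $i$. By irreducibility, there is $b>0$ such that, with conditional probability at least $b$, some $l\in\{k,\dots,k+Q-1\}$ has $h_{ij,l}\ge b$. On that event, since $\beta<1$,

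$$\|z_{i,k}-z_{j,k}\|\le\frac{a_{i,l}}{b}+2\sum_{l'=k}^{l-1}(a_{i,l'}+a_{j,l'}).$$

Multiply by $\pi_i^{s_k}$, use (7), and take expectations. This bounds $\pi_i^{s_k}\|z_{i,k}-z_{j,k}\|$ by a constant, independent of $\theta$, times $\mathbb E_k\sum_lD_l$.

Let $o$ be a root. By (7), every node on a shortest path from $o$ to $i$ has weight at least $c^n\pi_i^{s_k}$. The same kind of bound therefore holds for $\pi_i^{s_k}\|z_{i,k}-z_{o,k}\|$. By (4),

$$W_k\le\tfrac12Q2^n\sum_i\pi_i^{s_k}\|z_{i,k}-z_{o,k}\|,$$

which proves (6).

Set $\delta=\frac12\big(\Gamma-Q(2^n-2)\beta\big)>0$. Iterating Lemma 1 and using (6) gives

$$\mathbb E_kW_{k+Q}\le\big(\theta^{-Q}-\delta/K_1\big)W_k .$$

The factor is less than one for $\theta$ close to one. Lemma 1 bounds the intermediate steps, so $\mathbb E\Delta(z_k)\le K\rho^k\Delta(z_0)$.

For $\tilde\rho\in(\rho,1)$, the series $\sum_k\tilde\rho^{-k}\Delta(z_k)$ has finite expectation and hence converges almost surely. On $[t_k,t_{k+1}]$ we have $\|p_i(t)-p_i(t_k)\|\le(1+C)\Delta(z_k)$. Thus all $p_i(t)-d_i$ converge to the same point, at a geometric rate in $k$. ∎

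*Remark.* An additive disturbance $\nu_k$ in (2) adds multiples of $\mathbb E_k\max_i\|\nu_{i,l}\|$ to Lemma 1 and to (6). Under (5), disturbances that are bounded in mean therefore give a formation error that is bounded in mean.

A shorter interval can suffice if something is known about the law. The following proof uses a sum of pairwise distances, as in the weight lemma of [15].

**Proposition 1.** *Let Assumptions 1–3 hold with $Q=1$ and a strongly connected mean graph. Let $\pi$ be the stationary distribution of $\mathbb EH_k$. Then the conclusions of Theorem 1 hold if $\beta<\gamma\min_i\pi_i$.*

*Proof.* Let $\psi$ be a random probability vector, independent of the system, whose law is invariant under $\psi^\top\mapsto\psi^\top H_k$. Then $\mathbb E\psi=\pi$. Put $U(z)=\sum_{i,j}\mathbb E[\psi_i\psi_j]\,\|z_i-z_j\|$, so that $U\le\Delta$. We have

$$\|(H_kz_k)_i-(H_kz_k)_j\|\le\sum_{l,l'}h_{il,k}h_{jl',k}\|z_{l,k}-z_{l',k}\| .$$

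For $i=j$, the slack is at least $2\gamma a_{i,k}$. Invariance of the law of $\psi$ now gives

$$\mathbb E_kU(z_{k+1})\le U(z_k)-2\sum_i\big(\gamma\,\mathbb E\psi_i^2-\beta\pi_i\big)\mathbb E_ka_{i,k}\le U(z_k)-c\,\Delta(z_k)$$

for some $c>0$, by $\mathbb E\psi_i^2\ge\pi_i^2$ and connectivity. Hence $\mathbb EU(z_k)$ decays geometrically, and $c\Delta(z_k)\le U(z_k)$. Conclude as in Theorem 1. ∎

### Geometry-Aware Convergence Condition

As observed in [1], an agent need not approach its reference closely if it stays near the segment leading to it.

**Corollary 1.** *Let Assumption 2 hold with a rooted mean graph. Fix $\sigma_i\in(0,1/2]$, and put $\hat r_{i,k}=(1-\sigma_i)p_i(t_k)+\sigma_ir_{i,k^+}$. Suppose that*

$$\|p_i(t_{k+1})-\hat r_{i,k}\|\le\beta\,\|p_i(t_k)-\hat r_{i,k}\|\qquad\text{with}\qquad\beta<\frac1{Q(2^n-2)} .$$

*Then all $z_{i,k}$ converge almost surely and exponentially to a common point.*

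*Proof.* With $\Sigma=\operatorname{diag}(\sigma_i)$, relation (2) holds for the matrices $I-\Sigma+\Sigma H_k$. These satisfy Assumptions 2 and 3 with $\Gamma=1$. For the sampled positions, the proof of Theorem 1 uses nothing else. ∎

The admissible $\beta$ does not shrink as $\sigma_i\to0$, which is the regime of fast communication. Unlike [1, Theorem 2], the corollary requires the $\sigma_i$ to be constant in time.

### Necessity of a Linear Interval

From now on $Q=1$, $t_k=kT$ and $\beta=Ce^{-\lambda T}$. Let $x_k,y_k\in\mathbb R^n$ be the two columns of $z_k$. Divide time into phases of $N$ updates. In odd phases, let

$$x_{k+1}=H_kx_k,\qquad y_{k+1}=H_ky_k+\beta\,|H_kx_k-x_k| .\tag{8}$$

In even phases, exchange $x$ and $y$. Each agent thus misses its reference sideways, in proportion to one component of the commanded step.

Identical single integrators realize (8) using only their own error and a clock. In complex notation, the error must pass from $e_0$ to a value $w$ with $|w|\le\beta|e_0|$. For $0\le\tau\le T$, use the path $e_0(w/e_0)^{\tau/T}$ if $w\ne0$, and $e_0(1-\tau/T)e^{-\lambda\tau}$ otherwise. If the reference is held longer, continue with decay rate $\lambda$. Assumption 1 holds because $\beta^{\tau/T}\le Ce^{-\lambda\tau}$ on $[0,T]$.

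Split the agents into a set $\mathcal U$ and two *anchors* $A,B$. Let $G$ be a random row-stochastic matrix whose rows $A,B$ are identity rows, and put $\bar G=\mathbb EG$. Assume that its principal block $\bar G_{\mathcal U}$ is irreducible and has spectral radius below one. Let $x^*\in[0,1]^n$ be independent of $G$, with $x_A^*=1$, $x_B^*=0$, and with $Gx^*$ distributed as $x^*$. For an agent $v\in\mathcal U$, define

$$J=\mathbb E\big|(Gx^*)_v-x_v^*\big|,\qquad\Lambda=J\,\big[(I-\bar G_{\mathcal U})^{-1}\big]_{vv}.$$

The next lemma shows that a large $\Lambda$ causes divergence once $A$ listens weakly to $v$.

**Lemma 2.** *Let $H^\eta$ be random row-stochastic matrices whose row $B$ is an identity row. Suppose that, as $\eta\to0$, we have $H^\eta\to G$ almost surely and*

$$\eta^{-1}\mathbb E\ln h^\eta_{AA}\to-1,\qquad\eta^{-1}\mathbb Eh^\eta_{Av}\to1,\qquad\mathbb E(h^\eta_{Av})^2=O(\eta^2).$$

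*If $\beta\Lambda>e$, then there are arbitrarily large $N$ for which (8), driven by i.i.d. copies of $H^{1/N}$, satisfies*

$$\liminf_{k\to\infty}k^{-1}\ln\Delta(z_k)>0\quad\text{almost surely}\tag{9}$$

*whenever $z_{i,0}-z_{B,0}$ has positive coordinates for all $i\neq B$.*

*Proof.* Put $z_{B,0}=0$. Then $B$ stays at the origin and all coordinates stay nonnegative. Choose $\Lambda'<\Lambda$ and $\vartheta<1$ with $\vartheta\beta\Lambda'>e$.

*Step 1: one window.* For $x\ge0$ with $x_B=0$, define

$$x_0=x,\qquad\hat y_0=0,\qquad x_{k+1}=H_kx_k,\qquad\hat y_{k+1}=H_k\hat y_k+|x_{k+1}-x_k| .$$

First let the $H_k$ be copies of $G$. By independence, for a window of $R>n$ steps,

$$\sum_{k<R}\mathbb E\hat y_{v,k}=\sum_{k=0}^{R-2}\sum_{i\in\mathcal U}\Big[\sum_{l=0}^{R-2-k}\bar G_{\mathcal U}^{\,l}\Big]_{vi}\mathbb E|x_{i,k+1}-x_{i,k}| .\tag{10}$$

By irreducibility, the term $k=0$ is at least a fixed positive multiple of $\|(\bar G-I)x\|$. The map $x\mapsto(x_A,(\bar G-I)x)$ is injective on $\{x_B=0\}$. So this term is at least $3c\|x\|_\infty-x_A$, with $c>0$ independent of $R$.

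Compare $x_k$ with the stationary solution started at $x_Ax^*$ and driven by the same matrices. Their difference is supported on $\mathcal U$, and its mean absolute value is at most $\|x\|_\infty\bar G_{\mathcal U}^k1$. Hence

$$\mathbb E|x_{v,k+1}-x_{v,k}|\ge Jx_A-K\rho^k\|x\|_\infty$$

for some $K$ and $\rho<1$. In (10), keep the term $k=0$ and the terms with $i=v$ and $k\ge k_0$. Choose $k_0\ge1$ so that the geometric errors total at most $c\|x\|_\infty$. Then (10) is at least $2c\|x\|_\infty+(\Lambda R-o(R))x_A$. Fix $R$ so large that the coefficient of $x_A$ exceeds $\Lambda'R$.

Now let the $H_k$ be copies of $H^\eta$, and put $Y=\eta^{-1}\sum_{k<R}h_{Av,k}\hat y_{v,k}$. The two factors in each summand are independent. As $\eta\to0$, $\mathbb EY$ therefore converges to (10), uniformly on $\|x\|_\infty=1$. Also $\hat y_{v,k}\le R\|x\|_\infty$. By homogeneity, all small $\eta$ satisfy

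$$\mathbb EY\ge c\|x\|_\infty+\Lambda'Rx_A,\qquad\mathbb EY^2\le K'(\mathbb EY)^2,\tag{11}$$

with $K'$ independent of $x$ and $\eta$.

*Step 2: one phase.* Let $N=MR$ and $\eta=1/N$. Count time from the start of an odd phase, and put $\Pi_k=\prod_{l<k}h_{AA,l}$. Nonnegativity gives $x_{A,k}\ge\Pi_kx_{A,0}$.

Let $Y_b$ be the variable $Y$ for the window starting at $bR$, and let $X_b=Y_b/\mathbb E_{bR}Y_b$. In that window $y_{bR+k}\ge\beta\hat y_k$. Therefore

$$y_{A,N}\ge\sum_{k<N}\frac{\Pi_N}{\Pi_{k+1}}h_{Av,k}\,y_{v,k}\ge\beta\eta\,\Pi_N\sum_{b<M}\frac{Y_b}{\Pi_{bR}}\ge\beta\Lambda'\,\Pi_N\,x_{A,0}\cdot\frac1M\sum_{b<M}X_b .$$

By (11), the $X_b-1$ are martingale differences with conditional variances at most $K'$. By Chebyshev's inequality, the last average is at least $\vartheta$ with conditional probability $1-O(1/M)$, uniformly in the past. The same estimate holds in even phases with $x$ and $y$ exchanged.

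*Step 3: growth.* Over two phases, $x_A$ is always multiplied by at least $\Pi_{2N}$. With conditional probability $1-O(1/M)$, it is multiplied by at least $(\vartheta\beta\Lambda')^2\Pi_{2N}$. The strong laws for i.i.d. variables and for bounded martingale differences give

$$\liminf_{j\to\infty}\frac{\ln x_{A,2Nj}}{2j}\ge N\,\mathbb E\ln h_{AA}^{1/N}+\big(1-O(1/M)\big)\ln(\vartheta\beta\Lambda').$$

As $M\to\infty$, the right side tends to $-1+\ln(\vartheta\beta\Lambda')>0$. Between multiples of $2N$, $\ln x_A$ falls by at most a sum of $2N$ terms $-\ln h_{AA,l}$, which is almost surely $o(k)$. Since $\Delta(z_k)\ge x_{A,k}$, (9) follows. ∎

It remains to make $\Lambda$ exponentially large. We use networks with a *core* $\mathcal C$, whose mean graph is strongly connected, and *outer agents* $1,\dots,m+2$. The anchors are $A=m+1$ and $B=m+2$. Outer agent $j$ is linked only to one core agent $c_j$, its *port*.

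**Definition 1.** Such a network is *$\epsilon$-graded*, for $0<\epsilon<1$, if there are weights $\omega_i>0$ on $\mathcal U=\mathcal C\cup\{1,\dots,m\}$ with the following properties.

1. The flow $\omega_i\bar G_{il}$ within the core has equal inflow and outflow at each core agent. The numbers $\kappa_j=\omega_{c_j}\bar G_{c_jj}$ satisfy $\epsilon\ge\kappa_1\ge\dots\ge\kappa_{m+1}=\kappa_{m+2}=:\kappa>0$, and $\omega_j\bar G_{jc_j}=\kappa_j$ for $j\le m$.
2. For $j\le m$, the set $\mathcal U_j=\mathcal C\cup\{1,\dots,j-1\}$ has total weight $\omega(\mathcal U_j)\le\epsilon\,\omega_j$.
3. There are disjoint events $\mathcal B_1,\dots,\mathcal B_{m+2}$, of total probability at most $\epsilon$, with $\mathbb E[G_{c_jj}1_{\mathcal B_j}]\ge(1-\epsilon)\bar G_{c_jj}$ for all $j$ and $\sum_{l>j}\mathbb P(\mathcal B_l)\le\kappa_j/\omega_j$ for $j\le m$.

Write $x=x^*$, taken independent of $G$ and of these events. Let $\Phi_0$ be the expected diameter of $x$ on the core, and put

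$$\Phi_j=\kappa_j\,\mathbb E|x_j-x_{c_j}|\quad(j\ge1),\qquad\Psi_j=\sum_{l\ge j}\Phi_l\quad(j\ge0).$$

The idea is that links beyond $j$ act in rare bursts, and each burst is undone through link $j$ before the next one arrives. Link $j$ then carries as much motion as all later links together. This motion cancels on average, but the errors in (8) do not.

**Lemma 3.** *In an $\epsilon$-graded network,*

$$\Phi_j\ge\Psi_{j+1}-7\epsilon\Psi_0\quad(1\le j\le m),\qquad\Psi_1\ge2^m(\kappa-8\epsilon\Psi_0).$$

*Moreover, $\Lambda\ge\omega_vJ/(2\kappa)$ for every $v\in\mathcal C$.*

*Proof.* Fix $j\le m$, and let $Z=\sum_{i\in\mathcal U_j}\omega_i(x_i-x_j)$. One step changes $Z$ to

$$Z'=Z+I_j+\sum_{l\ge j}F_l-\omega(\mathcal U_j)\,G_{jc_j}(x_{c_j}-x_j),$$

where

$$I_j=\sum_{i,i'\in\mathcal U_j}\omega_iG_{ii'}(x_{i'}-x_i),\qquad F_l=\omega_{c_l}G_{c_ll}(x_l-x_{c_l}).$$

By property 1, $\mathbb E[I_j\mid x]=0$, so $\mathbb E|Z+I_j|\ge\mathbb E|Z|$. Also $\mathbb E|F_l|=\Phi_l$. By property 2, the last term of $Z'$ has mean absolute value at most $\epsilon\Phi_j$.

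Put $F=\sum_{l>j}F_l1_{\mathcal B_l}$ and $\mathcal B=\bigcup_{l>j}\mathcal B_l$. Property 3 gives

$$\mathbb E|F|\ge(1-\epsilon)\Psi_{j+1},\qquad\mathbb E\Big|\sum_{l>j}F_l-F\Big|\le\epsilon\Psi_{j+1}.$$

Since $F$ vanishes outside $\mathcal B$,

$$|Z+I_j+F|\ge|Z+I_j|+|F|-2|Z+I_j|\,1_{\mathcal B}.$$

Both $|Z|$ and $|I_j|$ are at most $\epsilon\omega_j$ times the diameter of $x$ on $\mathcal U_j\cup\{j\}$. That diameter is independent of $\mathcal B$ and has mean at most $\Phi_0+\sum_{i=1}^j\Phi_i/\kappa_i\le\Psi_0/\kappa_j$. As $\mathbb P(\mathcal B)\le\kappa_j/\omega_j$, the subtracted term has mean at most $4\epsilon\Psi_0$. Stationarity now gives

$$0=\mathbb E|Z'|-\mathbb E|Z|\ge(1-2\epsilon)\Psi_{j+1}-(1+\epsilon)\Phi_j-4\epsilon\Psi_0 ,$$

which proves the first inequality.

That inequality is equivalent to $\Psi_j-7\epsilon\Psi_0\ge2(\Psi_{j+1}-7\epsilon\Psi_0)$. The second inequality follows by iteration, because

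$$\Psi_{m+1}=\kappa\,\mathbb E[1-x_{c_A}+x_{c_B}]\ge\kappa(1-\Phi_0)\ge\kappa-\epsilon\Psi_0 .$$

Finally, let $y=(I-\bar G_{\mathcal U})^{-1}e_v$. Its entry $y_i$ is the expected number of visits to $v$ by the killed chain started at $i$, so $y_i\le y_v$. Multiplying $(I-\bar G_{\mathcal U})y=e_v$ by $\omega^\top$ and using property 1 gives $\omega_v=\kappa(y_{c_A}+y_{c_B})\le2\kappa y_v$. ∎

In the next two proofs, constants in $O(\cdot)$ may depend on $n$ and $\gamma$, but not on $\epsilon$.

**Theorem 2.** *Let $n\ge4$, $\gamma\in(0,1/2]$, $\gamma_0=0$ and $Ce^{-\lambda T}\ge2^{8-n}\Gamma$. There are identical agents and an i.i.d. channel satisfying Assumptions 1–3 for which (9) holds on a nonempty open set of initial positions. The communication graph can be taken constant, with $\tau_1(H_k)\le1-\mu$ for some $\mu>0$.*

*Proof.* Let $m=n-4$ and $\mathcal C=\{v,v'\}$, with $\omega_v=\omega_{v'}=1$ and all ports equal to $v$. Choose the $\omega_j$ to satisfy property 2. Define $G$ using disjoint events $\mathcal B_j$ of probability $2\kappa_j$:

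- On $\mathcal B_j$, agent $v$ gives weight $1/2$ to itself and to $j$, and $v'$ keeps its value.
- Outside these events, $v$ and $v'$ each give weight $\gamma$ to themselves and $1-\gamma$ to the other.
- Each outer agent $j\le m$ always gives weight $\kappa_j/\omega_j$ to $v$ and the rest to itself.

If the $\kappa_j$ are small and decrease fast enough, with $\kappa_{m+1}=\kappa_{m+2}$, the network is $\epsilon$-graded.

Let $P\le\epsilon$ be the total probability of the $\mathcal B_j$. Stationarity of $|x_v-x_{v'}|$ gives

$$\Phi_0=(1-P)(1-2\gamma)\Phi_0+\sum_j\mathbb E\big[|x_v-x_{v'}+F_j|\,1_{\mathcal B_j}\big].$$

The sum differs from $\Psi_1$ by at most $P\Phi_0$. Hence $|2\gamma\Phi_0-\Psi_1|\le2\epsilon\Phi_0$. For small $\epsilon$, this implies $\Psi_0=O(\Psi_1)$, and Lemma 3 gives $\Psi_1\ge(1-O(\epsilon))2^m\kappa$. Since $J\ge(1-P)(1-\gamma)\Phi_0$,

$$\Lambda\ge\frac J{2\kappa}\ge(1-O(\epsilon))\frac{\Psi_1}{4\Gamma\kappa}\ge(1-O(\epsilon))\frac{2^{n-6}}\Gamma .$$

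Thus $\beta\Lambda\ge4-O(\epsilon)>e$ for small $\epsilon$.

Let $G^\eta$ be $G$ with row $A$ replaced by $(1-\eta)e_A^\top+\eta e_v^\top$. Let $P_0$ have row $B$ equal to $e_B^\top$ and all other rows equal to $1_n^\top/n$. Set

$$H^\eta=(1-2\eta^2)G^\eta+\eta^2(I+P_0).$$

For small $\eta$, its diagonal entries are at least $\gamma$, its graph is constant and rooted at $B$, and $\tau_1(H^\eta)\le1-\eta^2/n$. Lemma 2 applies. ∎

Let $T^*$ be the infimum of all $\check T$ for which Assumptions 1–3, with $Q=1$ and given $n,\gamma,C,\lambda$, guarantee that the formation is achieved almost surely. Theorems 1 and 2 determine it to within eight half-lives.

**Corollary 2.** *For $n\ge4$,*

$$n-8\ \le\ \frac{T^*}{T_{1/2}}-\log_2\frac{C(1-\gamma)}{\gamma}\ \le\ n .$$

The bursts used above also arise from pilot normalization in a standard channel model. When a strong link fades deeply, a weak link briefly receives a large weight.

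**Theorem 3.** *Let $n\ge6$, $\gamma_0=1/2$ and $Ce^{-\lambda T}\ge2^{6-\lfloor n/2\rfloor}$. There is a fixed rooted graph, with constant self-gains and independent Rayleigh fading on its arcs, on which identical agents satisfying Assumption 1 obey (9) on a nonempty open set of initial positions. Here Rayleigh fading means that the gains $\xi_{ij,k}$ are exponential variables, independent over arcs and time, with means depending on the arc.*

*Proof.* Assume $n=2m+4$. For odd $n$, add one agent that hears only $B$ and is heard by nobody.

The core is a directed ring of distinct ports $c_1,\dots,c_{m+2}$, and $v=c_1$. Port $c_j$ has self-gain $g_j$, hears the next port with gain $Y_j$, and hears $j$ with gain $g_jX_j$. The $X_j,Y_j$ are independent unit exponentials. Thus

$$G_{c_jj}=\frac{g_jX_j}{2(g_j+g_jX_j+Y_j)},\qquad G_{c_jc_{j+1}}=\frac{Y_j}{2(g_j+g_jX_j+Y_j)} .$$

The weights $\omega_{c_j}=1/(2\bar G_{c_jc_{j+1}})$ balance the ring and lie in $[1,2]$ for small $g_j$. We can therefore fix $\omega_1,\dots,\omega_m$ in advance to satisfy property 2.

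As $g_j\to0$, we have $\bar G_{c_jj}\to0$. Also $\bar G_{c_jj}/g_j\to\infty$, by monotone convergence and $\mathbb E[1/Y_j]=\infty$. For fixed $b_j>0$, the event $Y_j>b_j$ contributes at most $g_j/(2b_j)$ to this mean, which is a vanishing fraction.

Choose $b_1,g_1,b_2,g_2,\dots$ in this order, with common values for the two anchors:

- Take $b_l$ at most $\epsilon/(2m+4)$, and at most $\kappa_j/((m+2)\omega_j)$ for all $j<l$ with $j\le m$.
- Take $g_l\le\epsilon$ so small that the above fraction is at most $\epsilon/2$, and that $\kappa_l$ is at most $\epsilon$ and at most its predecessors.

Let $\mathcal B_j$ be the event that $Y_j\le b_j$ and $Y_l>b_l$ for all $l\ne j$. Independence gives property 3. Each outer agent $j\le m$ has self-gain one and hears its port through an exponential gain. We choose the mean of that gain so that $\bar G_{jc_j}=\kappa_j/\omega_j$. The network is now $\epsilon$-graded.

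On the core, one step applies a row-stochastic matrix $\hat G$ and adds the vector $(F_j/\omega_{c_j})_j$. Here $\hat G$ is obtained by moving each outer weight to the diagonal. As $\epsilon\to0$, it tends in probability to the average of the identity and the cyclic shift. The $(m+1)$-st power of that matrix is positive. Hence a product of $m+1$ copies of $\hat G$ has $\mathbb E\tau_1\le1-c$, with $c>0$ independent of small $\epsilon$. Stationarity gives

$$\Phi_0\le(1-c)\Phi_0+(m+1)\Psi_1,$$

so $\Psi_0=O(\Psi_1)$.

Lemma 3 now yields $2\Phi_1\ge\Psi_1-7\epsilon\Psi_0\ge(1-O(\epsilon))2^m\kappa$. Restricting the expectation defining $J$ to $\mathcal B_1$ gives $\omega_vJ\ge(1-\epsilon)\Phi_1-\epsilon\Phi_0$. Therefore

$$\Lambda\ge(1-O(\epsilon))\,2^{m-2}=(1-O(\epsilon))\,2^{n/2-4},$$

and $\beta\Lambda>e$ for small $\epsilon$.

Finally, let $A$ have self-gain one and hear $v$ with gain $2\eta X$, where $X$ is another independent unit exponential. Then $h^\eta_{Av}=\eta X/(1+2\eta X)=1-h^\eta_{AA}$. Dominated convergence verifies the hypotheses of Lemma 2. ∎

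## VI. Numerical Example

The following values are evaluations of the bounds, not simulation results. Consider six agents on a directed ring, the topology simulated in [1]. Take i.i.d. fading, $\gamma_0=1/2$, $C=1$ and $\lambda=2\,\mathrm s^{-1}$.

Suppose that, with positive probability, all cross weights are at most $\varepsilon$. Almost surely, this eventually happens $L$ times in a row, and the corresponding product has $\tau_1\ge1-2L\varepsilon$. Hence $\mu/L\le2\varepsilon$, and (1) requires $\beta<\varepsilon$. For $\varepsilon=10^{-4}$, it requires $\check T>4.6\,\mathrm s$. If such fades occur for every $\varepsilon>0$, it certifies no interval.

Theorem 1 certifies every $\check T>\frac12\ln62\approx2.06\,\mathrm s$, whatever the fading law. If the law is invariant under rotations of the ring, Proposition 1 lowers this to $\frac12\ln12\approx1.24\,\mathrm s$.

## VII. Conclusion

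Under i.i.d. fading with a rooted mean graph and self-weights bounded below, a safe update interval can be chosen without knowing the fading law. In the worst case, it equals one tracking half-life per agent plus an explicit logarithmic term, up to eight half-lives. For Rayleigh fading with arbitrary path gains and $\gamma_0=1/2$, the slope lies between one half and one.

The exact slope for Rayleigh fading and the optimal dependence on the number of Markov states remain open. So does the case in which the fading law changes with the positions of the agents.
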